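\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,theorem,natbib}
\numberwithin{equation}{section}
\newcommand{\proofend}{\hfill$\square$}
\newcommand{\E}{{\mathsf E}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\e}{{\mathrm e}}
\newcommand{\dd}{{\mathrm d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theorembodyfont{\rm}
\newtheorem{ex}[thm]{Example}

\title{Optimal designs for the frequency of a complex Ornstein-Uhlenbeck process in a wide band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complex Ornstein-Uhlenbeck (OU) process describes a damped rotation driven by noise. The D-optimal design for its frequency is equidistant, so it cannot distinguish the frequency from its aliases.

We determine how many observations it costs to remove this ambiguity. If the damping is $1$ and the frequency lies in $[-\Omega,\Omega]$, the smallest design with mean squared error at most $\eps$ has $2\log_2\log\Omega+1/(\psi^*\eps)+O(\log(1/\eps))$ points, uniformly in $\Omega$. Here $\psi^*\approx0.3238$ is the Fisher information of a D-optimal lag. The factor $2$ becomes $1$ if the loss is truncated, and also if the points are chosen sequentially. The bound is attained by arranging the short lags like the gaps of a Cantor set, whereas designs with monotone lags need order $\log\Omega$ points.
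\end{abstract}

\section{Introduction}

The complex Ornstein-Uhlenbeck (OU) process is the basic stationary model of a randomly driven damped rotation. Its best known use is the description of the Chandler wobble of the Earth's axis \citep{aks,arato}. When only a limited number of values can be recorded, the choice of the observation times is a problem of optimal design, and the usual criteria are functions of the Fisher information. For the real OU process such designs were found by \citet{ks} and \citet{zba}. \citet{bss} treated the complex process and proved that the information on the frequency $\omega$ is maximized by the equidistant design with lag about $0.7968/\lambda$, where $\lambda$ is the damping parameter. Designs for prediction were then studied by \citet{sb}.

Under an equidistant design with lag $d$, however, the frequencies $\omega$ and $\omega+2\pi/d$ give the same distribution of the data. The D-optimal design is therefore useful only if $\omega$ is already known up to a few multiples of $\lambda$. In this paper we ask how many observations it costs to do without this knowledge, assuming only $|\omega|\le\Omega\lambda$. For a fixed accuracy, and up to a bounded term, the answer is as follows.
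\begin{center}
\begin{tabular}{l|cc}
 & truncated squared error & squared error\\ \hline
points fixed in advance & $\log_2\log\Omega$ & $2\log_2\log\Omega$\\
points chosen sequentially & $\log_2\log\Omega$ & $\log_2\log\Omega$
\end{tabular}
\end{center}
For fixed designs we show that this cost is simply added to the sample size predicted by D-optimality. We also show that the order of the lags, to which the Fisher information is insensitive, can change the cost exponentially.

Aliasing in linear stochastic differential equations is a classical identification problem \citep{phillips,hs}, and it has long been known that irregular sampling can remove it \citep{ss}. The closest quantitative results known to us concern other models and use a number of measurements logarithmic in the bandwidth. Examples are a sinusoid in white noise sampled at random times \citep{erw} and phase estimation with geometrically spaced lags \citep{kitaev,kly}. Doubly logarithmic orders occur in adaptive sparse recovery, where each measurement improves the signal-to-noise ratio of the next one \citep{ipw,pw}. Our sequential design uses the same mechanism. In sparse recovery non-adaptive schemes need logarithmically many measurements, while here they lose at most a factor of two. We know of no earlier bound of the above kind for the OU process.

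\section{Complex Ornstein-Uhlenbeck process with an unknown frequency}

Let $Y(t)$ be the stationary solution of
\[
\dd Y(t)=-(\lambda-i\omega)Y(t)\,\dd t+\sigma\,\dd{\mathcal W}(t),\qquad \lambda,\sigma>0,\quad \omega\in{\mathbb R},
\]
where the real and imaginary parts of ${\mathcal W}$ are independent standard Brownian motions. We take $\lambda$ and $\sigma$ as known, and suppose that any trend is known and has been subtracted. Measuring time in units of $1/\lambda$, we may assume $\lambda=1$.

A design $t_1<\dots<t_n$ has lags $d_j:=t_{j+1}-t_j$. The normalized observations $X_j:=Y(t_j)/\sigma$ satisfy
\begin{equation}\label{ar}
X_{j+1}=q_j\e^{i\omega d_j}X_j+s_j\eta_j,\qquad q_j:=\e^{-d_j},\quad s_j:=\big(1-q_j^2\big)^{1/2},
\end{equation}
where $X_1,\eta_1,\dots,\eta_{n-1}$ are independent with density $\pi^{-1}\e^{-|z|^2}$ on ${\mathbb C}$. We write $p_\omega$ for the joint density of the observations and put
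\[
a_j:=q_j^2/s_j^2=\big(\e^{2d_j}-1\big)^{-1}\le 1/(2d_j).
\]
By \citet[Theorems 3.4 and 3.5]{bss}, the Fisher information on $\omega$ equals
\begin{equation}\label{fim}
{\mathcal I}_\omega(n)=\sum_{j=1}^{n-1}\psi(d_j),\qquad \psi(d):=\frac{2d^2}{\e^{2d}-1},
\end{equation}
and $\psi$ is maximal at the positive root $d^*\approx0.7968$ of $1-d=\e^{-2d}$. Its maximum is $\psi^*:=2d^*(1-d^*)\approx0.3238$.

We consider the loss functions
\[
\ell_1(x):=\min\{x^2,1\}\qquad\text{and}\qquad\ell_2(x):=x^2 .
\]
For $\kappa=1,2$, let $N_\kappa(\eps,\Omega)$ be the least $n$ for which some $n$-point design and some estimator $\widehat\omega$ satisfy
\begin{equation}\label{risk}
\sup_{|\omega|\le\Omega}\E_\omega\,\ell_\kappa(\widehat\omega-\omega)\le\eps .
\end{equation}
Designs are deterministic unless they are called sequential. Throughout, $\Omega\ge3$ and $0<\eps\le1/2$, and $\log$ is the natural logarithm. The letters $C$ and $\theta$ denote positive absolute constants, which may change from line to line.

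\section{Optimal designs}

\subsection{Separation of two frequencies}

The Fisher information describes how well nearby frequencies can be separated. For distant ones we use the Hellinger affinity $B(\delta):=\int\sqrt{p_\omega p_{\omega+\delta}}$.

\begin{lem}\label{lem1}
The affinity does not depend on $\omega$ and equals
\[
B(\delta)=\prod_{j=1}^{n-1}\frac1{1+c_jP_j},\qquad c_j:=a_j\sin^2(\delta d_j/2),
\]
where $P_1:=1$ and $P_{j+1}:=(q_j^2P_j+s_j^2)/(1+c_jP_j)$. Moreover,
\begin{equation}\label{P}
s_j^2\le P_{j+1}\le1\qquad\text{and}\qquad 1/P_{j+1}\le 1/P_j+c_j .
\end{equation}
\end{lem}

Unlike \eqref{fim}, this expression depends on the order of the lags. It controls the risk from both sides.

\begin{lem}\label{lem2}
Consider an arbitrary design.
\begin{itemize}
\item[a)] If $0<\delta\le2\Omega$ and $B(\delta)\ge\e^{-H}$, then every estimator satisfies
\[
\sup_{|\omega|\le\Omega}\E_\omega(\widehat\omega-\omega)^2\ge\frac{\delta^2}4\exp\big(-H-\sqrt{2H}\big).
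\]
\item[b)] Let $\widetilde\omega$ maximize the likelihood over $[-\Omega,\Omega]$ and let $D:=\sum_j\sqrt{2d_j}$. Then for $|\omega|\le\Omega$ and $\delta,h>0$,
\[
\PP_\omega\big(\delta\le|\widetilde\omega-\omega|\le\delta+h\big)\le2\e^{Dh}B(\delta).
\]
\end{itemize}
\end{lem}

\subsection{Estimation with fixed designs}

We first describe the designs which turn out to be optimal. For $\kappa\in\{1,2\}$ put
\[
K:=\kappa\big\lceil\log_2\big(2\log(2\Omega)\big)\big\rceil,\qquad
\beta_k:=2^{r}+2^{3r/4}\quad\text{with}\quad r=\lceil k/\kappa\rceil .
\]
Define sequences of indices by $w_k:=(w_{2k},k,w_{2k+1})$ for $k\le K$, where $w_k$ is empty for $k>K$. Thus $w_1$ is a permutation of $1,\dots,K$. It lists from left to right the gaps of a Cantor set, numbered generation by generation. A {\em Cantor design} consists of three consecutive blocks:
\begin{itemize}
\item[(i)] $M\ge1$ lags from the interval $[1,2]$;
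\item[(ii)] the $K$ lags $U_k\e^{-\beta_k}$, where $U_k\in[1,2]$, in the order $w_1$;
\item[(iii)] $J$ lags equal to the D-optimal lag $d^*$.
\end{itemize}

\begin{thm}\label{thm1}
For $\kappa=1,2$, all $\Omega\ge3$ and all $0<\eps\le1/2$,
\[
\Big|N_\kappa(\eps,\Omega)-\kappa\log_2\log\Omega-\frac1{\psi^*\eps}\Big|\le C\log\frac1\eps .
\]
The upper bound is attained by a Cantor design with $M\le C\log(1/\eps)$ and $J\le1/(\psi^*\eps)+C$.
\end{thm}

Consequently, along any sequence of pairs $(n,\Omega)$, the minimax risk over all $n$-point designs tends to zero if and only if $n-\kappa\log_2\log\Omega\to\infty$. In that case it equals
\[
\frac{1+o(1)}{\psi^*\,(n-\kappa\log_2\log\Omega)} .
\]
The proof shows that the free constants in blocks (i) and (ii) can be drawn independently and uniformly from $[1,2]$. The resulting design works for the whole band with probability at least $1/2$.

Informally, a short lag $d=\e^{-b}$ measures $\omega$ modulo $2\pi\e^{b}$ with an error of order $\e^{b/2}/|X_j|$. When $|X_j|$ is of order one, it thus covers the interval $[b/2,b]$ of the logarithmic frequency axis. About $\log_2\log\Omega$ such intervals are needed to reach $\log\Omega$. Occasionally the process passes close to the origin and a measurement is lost. Under squared error these rare events matter, and the axis has to be covered twice. The Cantor order keeps lags of similar logarithmic scale apart, so that they are seldom lost together. This is analogous to time diversity on fading channels \citep[Chapter 3]{tv}.

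\begin{ex}
Let $\kappa=2$ and $2\Omega=\e^{64}\approx6\cdot10^{27}$. Then $K=14$ and
\[
w_1=(8,4,9,2,10,5,11,1,12,6,13,3,14,7).
\]
The corresponding levels $r$ are $4,2,5,1,5,3,6,1,6,3,7,2,7,4$. Squaring the width $2\Omega$ adds two lags.
\end{ex}

\subsection{Estimation with monotone lags}

It may seem more natural to use the lags in increasing or decreasing order, as in designs based on a geometric progression. Let $N_2^{\rm mon}(\eps,\Omega)$ be defined like $N_2(\eps,\Omega)$, with the sequence $d_1,\dots,d_{n-1}$ required to be monotone.

\begin{thm}\label{thm2}
For every $n$-point design with monotone lags and every estimator,
\[
\sup_{|\omega|\le\Omega}\E_\omega(\widehat\omega-\omega)^2\ge3^{-n}\,\Omega\,\exp\Big(-\sqrt{2\log(3^n\Omega)}\Big).
\]
Further,
\[
\theta\log\Omega\le N_2^{\rm mon}(\eps,\Omega)\le\frac1{\psi^*\eps}+C\log\frac\Omega\eps .
\]
\end{thm}

Fix $\eps$ and let $\Omega\to\infty$. Sorting the lags of the design of Theorem \ref{thm1} for $\kappa=2$ leaves \eqref{fim} unchanged, but raises the maximal mean squared error from at most $\eps$ to at least $\Omega^{1-o(1)}$.

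\subsection{Estimation with sequential designs}

In a sequential design the number $n$ is fixed, but each lag $d_j>0$ may be a measurable function of $X_1,\dots,X_j$. Equation \eqref{ar} remains valid. Denote by $N_\kappa^{\rm seq}(\eps,\Omega)$ the least $n$ for which \eqref{risk} can be achieved in this way.

\begin{thm}\label{thm3}
For $\kappa=1,2$, all $\Omega\ge3$ and all $0<\eps\le1/2$,
\[
\log_2\log\Omega-C\le N^{\rm seq}_\kappa(\eps,\Omega)\le\log_2\log\Omega+\frac1{\psi^*\eps}+C\log\frac1\eps .
\]
\end{thm}

For fixed $\eps$ it follows that $N_\kappa/N_\kappa^{\rm seq}\to\kappa$ as $\Omega\to\infty$. The gain under squared error arises because the experimenter can see when $|X_j|$ is small and wait. We do not claim that the coefficient of $1/\eps$ is optimal for sequential designs.

\section{Application}

In the original units, suppose that $|\omega|\le\omega_{\max}$ and that a root mean squared error of at most $\rho\le\lambda/2$ is required. By Theorem \ref{thm1}, the best fixed design has
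\[
2\log_2\log\frac{\omega_{\max}}\lambda+\frac{\lambda^2}{\psi^*\rho^2}+O\Big(\log\frac\lambda\rho\Big)
\]
points, provided $\omega_{\max}\ge3\lambda$.

For the Chandler wobble, whose period is about 14 months, \citet{bss} quote the damping estimates $0.3$ and $0.01$, with time measured in years. For the first value the D-optimal lag is $2.66$ years, and a period of 14 months cannot be told from periods of about $9.7$ and $25$ months. Suppose one assumes only that the period exceeds one day. The first term above is then $6.3$ for $\lambda=0.3$ and $7.3$ for $\lambda=0.01$, while the second is about $309$ for $\rho=\lambda/10$. These figures compare the two leading terms. They are not sample size recommendations, since we have not optimized the constant in the remainder.

Our upper bounds rely on the features of the model that observations are exact and lags may be arbitrarily short. The lower bounds remain true when the trend or the damping is unknown, but we have not proved matching upper bounds in those cases.

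\begin{appendix}
\section{Appendix}

\subsection{Proof of Lemma \ref{lem1}}

The unitary map $x_j\mapsto\e^{ivt_j}x_j$ carries $p_\omega$ to $p_{\omega+v}$, so we may take the two frequencies to be $\pm\delta/2$. Let $\phi_P(z):=(\pi P)^{-1}\e^{-|z|^2/P}$ and $\alpha_j:=\delta d_j/2$. The identity
\[
\tfrac12|y-q\e^{i\alpha}x|^2+\tfrac12|y-q\e^{-i\alpha}x|^2=|y-qx\cos\alpha|^2+q^2|x|^2\sin^2\alpha
\]
gives
\[
\sqrt{p_{\delta/2}(x)p_{-\delta/2}(x)}=\phi_1(x_1)\prod_{j=1}^{n-1}\e^{-c_j|x_j|^2}\phi_{s_j^2}\big(x_{j+1}-q_jx_j\cos\alpha_j\big).
\]
Integrate out $x_1,x_2,\dots$ in turn, using $\phi_P(z)\e^{-c|z|^2}=(1+cP)^{-1}\phi_{P/(1+cP)}(z)$. This yields the product formula with
\[
P_{j+1}=s_j^2+\frac{q_j^2P_j\cos^2\alpha_j}{1+c_jP_j}=\frac{q_j^2P_j+s_j^2}{1+c_jP_j}.
\]
The first expression shows $P_{j+1}\ge s_j^2$. The second shows $P_{j+1}\le1$ by induction, and hence also $P_{j+1}\ge P_j/(1+c_jP_j)$. \proofend

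\subsection{Proof of Lemma \ref{lem2}}

Up to a factor which does not depend on $\omega$, the density $p_\omega$ equals $\e^{-Q_\omega}$, where
\[
Q_\omega(x):=|x_1|^2+\sum_j|\eta_j(\omega)|^2,\qquad \eta_j(\omega):=\big(x_{j+1}-q_j\e^{i\omega d_j}x_j\big)/s_j .
\]

a) Write $p_\pm,Q_\pm$ for the frequencies $\pm\delta/2$, and $\widetilde\E$ for expectation under the Gaussian density $\sqrt{p_+p_-}/B(\delta)$. Simultaneous diagonalization gives coordinates $z_k$, independent with density $\phi_1$ under this law, in which $Q_\pm=\sum_k(1\pm\gamma_k)|z_k|^2$ with $|\gamma_k|<1$. Then $B(\delta)=\prod_k(1-\gamma_k^2)^{1/2}$.

Put $S:=(Q_+-Q_-)/2$. Complex conjugation of $x$ interchanges $Q_+$ and $Q_-$, so $\widetilde\E S=0$. Therefore $\widetilde\E S^2=\sum_k\gamma_k^2\le-2\log B(\delta)\le2H$, and Jensen's inequality gives
\[
\int\min\{p_+,p_-\}=B(\delta)\,\widetilde\E\,\e^{-|S|}\ge\exp\big(-H-\sqrt{2H}\big).
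\]
The statement follows from $(\widehat\omega-\delta/2)^2+(\widehat\omega+\delta/2)^2\ge\delta^2/2$.

b) Following the method of \citet{ih}, we bound the supremum of $\Lambda(v):=(p_{\omega+v}/p_\omega)^{1/2}$. We have $\E_\omega\Lambda(v)=B(v)$ and
\[
|\Lambda'(v)|\le\Lambda(v)\sum_jd_j\sqrt{a_j}\,|x_j|\,|\eta_j(\omega+v)| .
\]
Since $(Q_\omega+Q_{\omega+v})/2\ge Q_{\omega+v}/2$, the covariance matrix of the density $\Lambda(v)p_\omega/B(v)$ is at most twice that of $p_{\omega+v}$. Under this density $x_j$ and $\eta_j(\omega+v)$ thus have second moments at most $2$. As $2d_j\sqrt{a_j}\le\sqrt{2d_j}$, we get $\E_\omega|\Lambda'(v)|\le DB(v)$.

Hence $\Theta(h):=\E_\omega\sup_{[\delta,\delta+h]}\Lambda$ is finite and satisfies $\Theta(h)\le B(\delta)+D\int_0^h\Theta$. Gronwall's inequality gives $\Theta(h)\le\e^{Dh}B(\delta)$. If $\widetilde\omega-\omega\in[\delta,\delta+h]$, the supremum is at least $1$. Apply Markov's inequality, and argue in the same way on $[-\delta-h,-\delta]$. \proofend

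\subsection{Proof of Theorem \ref{thm1}: upper bound}\label{sec:upper}

Draw the lags of block (i) and the numbers $U_k$ independently and uniformly from $[1,2]$, and write $\E^*$ for the corresponding expectation. In Steps 1 and 2, the affinity $B$ and the maximum likelihood estimator $\widetilde\omega$ refer to the first two blocks only.

\medskip\noindent{\em Step 1. The affinity.} We show that for an absolute constant $\varrho<1$,
\begin{equation}\label{EB}
\E^*\sqrt{B(\delta)}\le C\varrho^M\delta^{-\kappa}\exp\big(-\theta L^{3/4}\big),\qquad 1\le\delta=\e^L\le2\Omega .
\end{equation}

In block (i) we have $P_j\ge1-\e^{-2}$ by \eqref{P}, and $a_j\ge\e^{-4}$. The angle $\delta d_j/2$ is uniform on an interval of length at least $1/2$, so its density modulo $\pi$ is bounded by an absolute constant. Therefore
\begin{equation}\label{rho}
\E^*\big(1+(1-\e^{-2})c_j\big)^{-1/2}\le\varrho<1 .
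\end{equation}

In block (ii), let $c_{(k)}$ and $P_{(k)}$ be the quantities of Lemma \ref{lem1} belonging to the lag $U_k\e^{-\beta_k}$. We keep only the factors with $k$ in
\[
{\mathcal K}:=\big\{k:\ 6\sqrt L\le\beta_k\le2L\big\}\subset\{1,\dots,K\},
\]
and bound the others by $1$. Since $2^{k/\kappa}\le\beta_k\le4\cdot2^{k/\kappa}$, every $k\in{\mathcal K}$ satisfies $\beta_{2k}\ge2L$, and $\beta_{k'}\le4\sqrt{2L}$ for $k'\le k/2$.

By induction on $k$, the segment $w_k$ either begins $w_1$ or immediately follows an index at most $k/2$. In both cases the lag preceding this segment is at least $\exp(-4\sqrt{2L})$ when $k\in{\mathcal K}$. Within $w_k$, all indices before $k$ are at least $2k$. Using \eqref{P} and $c_j\le\delta^2d_j/8$, we obtain
\[
1/P_{(k)}\le C\e^{4\sqrt{2L}}+\e^{2L}\sum_{k'\ge2k}\e^{-\beta_{k'}}\le\e^{C\sqrt L},\qquad k\in{\mathcal K}.
\]
This bound holds for every realization of the design, and it implies $1+c_{(k)}P_{(k)}\ge\e^{-C\sqrt L}(1+c_{(k)})$.

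Let
\begin{equation}\label{tau}
\tau(b,L):=\big(\min\{L,b\}-b/2\big)_+
\end{equation}
be the length of $[b/2,b]\cap[0,L]$. For $k\in{\mathcal K}$ we claim
\[
\E^*(1+c_{(k)})^{-1/2}\le CL\,\e^{-\tau(\beta_k,L)} .
\]
Indeed, $c_{(k)}\ge\theta\e^{\beta_k}\sin^2\alpha$ with $\alpha=U_k\e^{L-\beta_k}/2$. If $\beta_k\ge L$, then $\alpha\le1$ and $c_{(k)}\ge\theta\e^{2L-\beta_k}$. If $\beta_k<L$, then $\alpha$ has a bounded density modulo $\pi$, and we use $\int_0^\pi(1+a\sin^2\alpha)^{-1/2}\dd\alpha\le Ca^{-1/2}\log(2+a)$.

The set ${\mathcal K}$ has at most $C\log(L+2)$ elements, and the indices outside it contribute at most $C\sqrt L$ to $\sum_{k\ge1}\tau(\beta_k,L)$. By independence,
\[
\E^*\sqrt{B(\delta)}\le\varrho^M\exp\Big(-\sum_{k\ge1}\tau(\beta_k,L)+C\sqrt L\log(L+2)\Big).
\]
The intervals $[\beta_k/2,\beta_k]$ of levels $r$ and $r+1$ overlap in length $(1-2^{-1/4})2^{3r/4}$, and each level occurs $\kappa$ times. Hence $\sum_k\tau(\beta_k,L)\ge\kappa L+\theta L^{3/4}-C$, which proves \eqref{EB}.

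\medskip\noindent{\em Step 2. A preliminary estimator.} We average a square root of the union bound, as in the expurgation argument of \citet{gallager}. For the first two blocks $D\le C_1M$ with an absolute constant $C_1\ge1$. Put $h:=1/(C_1M)$ and ${\mathcal G}:=\{1,1+h,1+2h,\dots\}\cap[1,2\Omega]$. Lemma \ref{lem2}b) gives
\begin{equation}\label{pilot}
R_0:=\sup_{|\omega|\le\Omega}\E_\omega\Big[|\widetilde\omega-\omega|^{2\kappa-2}{\bf 1}_{\{|\widetilde\omega-\omega|\ge1\}}\Big]\le C\Big(\sum_{\delta\in{\mathcal G}}\delta^{\kappa-1}\sqrt{B(\delta)}\Big)^2 .
\end{equation}
By \eqref{EB} and $\int_0^\infty\exp(-\theta L^{3/4})\,\dd L<\infty$, the sum has expectation at most $CM\varrho^M$. With probability at least $1/2$ the design therefore satisfies $R_0\le CM^2\varrho^{2M}$. We fix such a design.

\medskip\noindent{\em Step 3. The final estimator.} Let $T:=\sum\overline{X_j}X_{j+1}$, summed over the lags of block (iii). Let $\widehat\omega$ be the solution $v$ of $\e^{ivd^*}=T/|T|$ nearest to $\widetilde\omega$. Put $q:=\e^{-d^*}$,
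\[
z:=\frac{\e^{-i\omega d^*}T}{Jq}-1\qquad\text{and}\qquad\zeta:=\frac{\arg(1+z)}{d^*}.
\]
Then $\omega+\zeta$ is one of the solutions. Since $2<\pi/d^*<4$, we have $\widehat\omega=\omega+\zeta$ whenever $|\widetilde\omega-\omega|<1$ and $|\zeta|\le1$. In all cases $|\widehat\omega-\omega|\le|\widetilde\omega-\omega|+4$. Thus
\[
\E_\omega\ell_\kappa(\widehat\omega-\omega)\le\E\zeta^2+25\,\PP(|\zeta|>1)+25R_0 .
\]

The law of $z$ does not depend on $\omega$, so take $\omega=0$. By \eqref{ar}, $\E z=0$, and $\operatorname{Im}T$ is a sum of $J$ martingale differences of variance $(1-q^2)/2$. Hence $\E(\operatorname{Im}z)^2=(d^*)^2/(J\psi^*)$.

The real and imaginary parts of $z$ are centered quadratic forms, of operator norm $O(1/J)$, in a Gaussian vector of dimension $O(J)$ whose covariance has bounded norm. Their joint cumulants of order $r$ are therefore $O(J^{1-r})$. In particular their third moments and $\E|z|^4$ are $O(J^{-2})$, and so is $\PP(|\zeta|>1)$. Uniformly in $z\ne-1$,
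\[
\arg^2(1+z)=(\operatorname{Im}z)^2-2\operatorname{Re}z\,(\operatorname{Im}z)^2+O(|z|^4).
\]
The risk is thus at most $1/(\psi^*J)+CJ^{-2}+CM^2\varrho^{2M}$. This is at most $\eps$ for $J=\lceil1/(\psi^*\eps)+C_2\rceil$ and $M=\lceil C_2\log(J+1)\rceil$, if the absolute constant $C_2$ is large enough. The design has $1+M+K+J$ points, and $K\le\kappa\log_2\log\Omega+C$. \proofend

\subsection{Proof of Theorem \ref{thm1}: lower bound}\label{sec:lower}

Suppose that \eqref{risk} holds for an $n$-point design. For $L\ge0$ put
\begin{gather*}
b_j:=\max\{0,-\log d_j\},\qquad\tau_j(L):=\tau(b_j,L),\qquad\mu_j(L):=\min\{1,\e^{L-b_j/2}\},\\
F(L):=\sum_j\tau_j(L),\qquad\nu(L):=\sum_j\mu_j(L),
\end{gather*}
with $\tau$ as in \eqref{tau}. If $\omega$ runs over an interval of length at most $\e^L$, the point $\sqrt{a_j}\e^{i\omega d_j}$ stays on a circular arc of length at most
\begin{equation}\label{arc}
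\sqrt{a_j}\min\{2\pi,d_j\e^L\}\le2\pi\mu_j(L)\,\e^{\tau_j(L)} .
\end{equation}

For $A\ge1$ define
\[
h_A(b):=\log_2\frac{b+2A}{b+A}\ \ge\ \frac A{b+2A}\ \ge\ \frac1{b+2}.
\]
Then
\begin{equation}\label{ints}
\int_0^\infty\frac{\tau_j(L)\,\dd L}{(L+A)^2}=\big(1-h_A(b_j)\big)\log2,\qquad
\int_0^\infty\frac{\mu_j(L)\,\dd L}{(L+A)^2}\le\frac6{b_j+2A}\le\frac{6h_A(b_j)}A .
\end{equation}
The first formula follows by integration by parts. For the second, split the integral at $b_j/2$ and use $(L+A)^{-2}\le(1+b_j/2-L)/(b_j/2+A)$ below that point.

In Steps 1--3 we prove that for all $A\ge1$,
\begin{equation}\label{key}
\Big(1-\frac CA\Big)\sum_jh_A(b_j)\le n-\kappa\log_2\log\Omega+\kappa\log_2A+C .
\end{equation}

\medskip\noindent{\em Step 1. The case $\kappa=1$.} The argument up to \eqref{path} applies to sequential designs as well. It uses a normalized envelope of the likelihood, as in \citet{shtarkov}. Let
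\[
V(L):=F(L)+2\pi\sum_j|X_j|\,\mu_j(L),
\]
which is a function of the data.

The positive part of a directional derivative of $\phi_1$ has integral $\pi^{-1/2}$. So the supremum of the translates of $\phi_1$ along an arc of length $y$ has integral at most $1+y$. Let $I$ be an interval of length at most $\e^L$. By \eqref{arc}, the supremum over $\omega\in I$ of the conditional density of $X_{j+1}$ has integral at most
\[
1+2\pi|x_j|\mu_j(L)\e^{\tau_j(L)}\le\exp\big(\tau_j(L)+2\pi|x_j|\mu_j(L)\big).
\]
Normalizing these suprema and multiplying them, we obtain a probability density $g_I$ such that $p_\omega\le\e^{V(L)}g_I$ for all $\omega\in I$.

Now let $\omega$ be uniform on $[-\Omega,\Omega]$. The event ${\mathcal S}:=\{|\widehat\omega-\omega|\le1\}$ has probability at least $1/2$. For $0\le L\le\log\Omega$, divide the band into at most $3\Omega\e^{-L}$ intervals $I$ as above. For given data, the values of $\omega$ in ${\mathcal S}$ have Lebesgue measure at most $2$. Hence
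\[
\PP\big({\mathcal S},\ V(L)\le L-t\big)\le\frac1{2\Omega}\cdot3\Omega\e^{-L}\cdot2\e^{L-t}=3\e^{-t}.
\]
It follows that $\Delta:=\int_0^{\log\Omega}(L-V(L))_+(L+1)^{-2}\dd L$ satisfies $\E[\Delta{\bf 1}_{\mathcal S}]\le3$, so $\PP(\Delta\le12)\ge1/4$. On this event, simultaneously for all $A\ge1$,
\[
\int_0^\infty\frac{V(L)\,\dd L}{(L+A)^2}\ge\int_0^{\log\Omega}\frac{L\,\dd L}{(L+A)^2}-12\ge\log\frac{\log\Omega}A-13 .
\]
Put $C_0:=12\pi/\log2$. By \eqref{ints}, with probability at least $1/4$,
\begin{equation}\label{path}
\sum_jh_A(b_j)\Big(1-\frac{C_0|X_j|}A\Big)\le n-\log_2\log\Omega+\log_2A+C\qquad\text{for all }A\ge1 .
\end{equation}
For a fixed design and a given $A$, Markov's inequality gives $\sum_jh_A(b_j)|X_j|\le8\sum_jh_A(b_j)$ with probability at least $7/8$. The two events intersect, which proves \eqref{key} for $\kappa=1$.

\medskip\noindent{\em Step 2. The case $\kappa=2$: a pigeonhole argument.} Let $E(L):=2\nu(L)+\sqrt L+1$, a nondecreasing function. We claim that for every $L\in[0,\log\Omega]$ there is $l'\in[0,L]$ with
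\begin{equation}\label{claim}
F(l')\ge l'+L-4E(L).
\end{equation}

Lemma \ref{lem1} gives $B(\delta)\ge\prod_j(1+c_j)^{-1}$. As the mean squared error is at most $1$, Lemma \ref{lem2}a) implies
\begin{equation}\label{H}
\sum_j\log(1+c_j)\ge2l-2\sqrt l-\log4,\qquad 1\le\delta=\e^l\le\Omega .
\end{equation}
Only this symmetric inequality is used below, so we may number the lags so that $b_1\le b_2\le\cdots$. Fix $L$ and write $E=E(L)$. If $L\le3E$, take $l'=0$. Assume from now on that $L>3E$.

Consider any numbers $y_j\in[0,\tau_j(L)]$ with $\sum_j(\tau_j(L)-y_j)\le L-3E$. Cut the $j$th arc in \eqref{arc}, for the interval $[0,\e^L]$, into $\lceil\e^{\tau_j(L)-y_j}\rceil$ equal pieces. Only arcs with $\mu_j(L)=1$ are actually cut. The pieces therefore partition $[0,\e^L]$ into at most $2^{\nu(L)}\e^{L-3E}$ classes. One class has measure at least $2^{-\nu(L)}\e^{3E}$, so it contains two points at a distance $\delta=\e^l$ with $2E\le l\le L$.

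The corresponding chord of the $j$th arc has length $2\sqrt{c_j}$. It is bounded by the length of one piece, and also by \eqref{arc} with $l$ in place of $L$. Hence $\sqrt{c_j}\le\pi\mu_j(L)\exp(\min\{y_j,\tau_j(l)\})$. Using $\log(1+x^2)\le x$ for $x\ge0$, we get
\[
\log(1+c_j)\le2\min\{y_j,\tau_j(l)\}+\pi\mu_j(L).
\]
Together with \eqref{H} this gives
\begin{equation}\label{pig}
\sum_j\min\{y_j,\tau_j(l)\}>l-E\ge l/2 .
\end{equation}

In particular the choice $y_j\equiv0$ cannot be admissible, so $F(L)>L-3E$. There are thus an index $k$ and a number $y_k\in[0,\tau_k(L)]$ with
\[
\sum_{j\le k}\tau_j(L)-y_k=L-3E .
\]
Take $y_j=0$ for $j<k$ and $y_j=\tau_j(L)$ for $j>k$, and let $l$ be as in \eqref{pig}. Since $\tau_k(l)\le l/2$, some $j>k$ has $\tau_j(l)>0$. Therefore $b_{k+1}<2l$.

Put $l':=\max\{l,\min\{L,b_k\}\}$. If $l'>l$, then $[l,l']\subset[b_{k+1}/2,b_{k+1}]$. So in either case $\tau_{k+1}(l')-\tau_{k+1}(l)=l'-l$, and \eqref{pig} yields $y_k+\sum_{j>k}\tau_j(l')\ge l'-E$. Moreover, $\tau_j(l')=\tau_j(L)$ for $j\le k$. Adding these terms proves \eqref{claim}.

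\medskip\noindent{\em Step 3. The case $\kappa=2$: integration over the scales.} For $u\ge A$ put
\[
\Phi(u):=F(u-A)+2A,\qquad{\mathcal E}(u):=4E(u-A),\qquad G(u):=\max_{A\le v\le u}\big(\Phi(v)-v\big),
\]
and let $U:=A+\log\Omega$. By \eqref{claim}, $G(u)\ge u-{\mathcal E}(u)$ on $[A,U]$. We show that $R(u):=\Phi(u)+{\mathcal E}(4u)-2u$ satisfies
\begin{equation}\label{R}
\int_A^UR(u)\,u^{-2}\,\dd u\ge0 .
\end{equation}

Where $\Phi(u)-u=G(u)$, we have $R(u)\ge0$. Since $\Phi$ is continuous and piecewise linear, the rest of $[A,U]$ consists of finitely many intervals. If $u_1<u_2$ are the endpoints of one of them, then $G=\Phi(u_1)-u_1$ on $[u_1,u_2]$. For $u$ in this interval and $u':=\min\{u_2,4u\}$, monotonicity of $\Phi$ and ${\mathcal E}$ gives
\[
R(u)\ge u_1+G(u')+{\mathcal E}(u')-2u\ge u_1+u'-2u .
\]
If $u_2\le4u_1$, the right side is $u_1+u_2-2u$, whose integral over $[u_1,u_2]$ against a decreasing weight is nonnegative. If $u_2>4u_1$, it is positive on $[u_1,u_2/4]$, and
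\[
\int_{u_2/4}^{u_2}(u_2-2u)\,u^{-2}\,\dd u=3-2\log4>0 .
\]
This proves \eqref{R}. Changing variables, we conclude that
\[
\int_0^\infty\frac{F(L)+16E(L)}{(L+A)^2}\,\dd L\ge2\log\frac{\log\Omega}A-2 .
\]
Now \eqref{ints} gives \eqref{key} for $\kappa=2$.

\medskip\noindent{\em Step 4. The Fisher information.} For $A\ge3$ we have
\begin{equation}\label{psih}
(1-3/A)\,\psi(d_j)\le\psi^*h_A(b_j).
\end{equation}
For $b_j\le3$ this follows from $1-h_A(b)\le b/A$. For $b_j>3$ it follows from $\psi(d_j)\le\e^{-b_j}\le\psi^*/(b_j+2)$.

The van Trees inequality \citep{gl} applies to a regular model with an absolutely continuous prior density vanishing at the ends of its interval. It bounds the Bayes mean squared error from below by the reciprocal of the sum of the mean Fisher information of the model and that of the prior. Take the prior $2\cos^2(\pi\omega)$ on $[-1/2,1/2]$, whose information is $4\pi^2$. The projection of $\widehat\omega$ onto this interval has squared error at most $\ell_1(\widehat\omega-\omega)$. Hence ${\mathcal I}_\omega(n)\ge1/\eps-4\pi^2$.

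Combine this with \eqref{fim}, \eqref{key} and \eqref{psih}, taking for $A$ a sufficiently large absolute multiple of $1/\eps$. The result is
\[
n\ge\kappa\log_2\log\Omega+\frac1{\psi^*\eps}-\kappa\log_2\frac1\eps-C ,
\]
which completes the proof. \proofend

\subsection{Proof of Theorem \ref{thm2}}

Reversing time and conjugating the observations preserves the model, so we may assume $d_1\ge d_2\ge\cdots$. Then \eqref{P} gives $s_j^2\le P_j$, and the recursion of Lemma \ref{lem1} gives $1+c_jP_j\le2P_j/P_{j+1}$.

Take $\delta=2\Omega$. Since $\sin^2\alpha\le|\alpha|$, we have $c_j\le\Omega/2$. So $1/P_n\le n\Omega$ by \eqref{P}, and
\[
1/B(2\Omega)\le2^{n-1}/P_n\le3^n\Omega .
\]
Lemma \ref{lem2}a) now yields the first statement, and with it the lower bound on $N_2^{\rm mon}$.

For the upper bound, omit block (ii) in Section \ref{sec:upper} and arrange block (i) in decreasing order. As $d^*<1$, the lags are monotone. The bound $P_j\ge1-\e^{-2}$ holds in any order, so \eqref{rho} gives $\E^*\sqrt{B(\delta)}\le\varrho^M$. By \eqref{pilot}, some realization has $R_0\le CM^2\Omega^4\varrho^{2M}$. Step 3 of that section then applies with $M=\lceil C\log(\Omega/\eps)\rceil$. \proofend

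\subsection{Proof of Theorem \ref{thm3}}

Since $\ell_1\le\ell_2$, it suffices to prove the lower bound for $\kappa=1$ and the upper bound for $\kappa=2$.

\medskip\noindent{\em Step 1. The lower bound.} By \eqref{ar}, the sequence $(1+|X_j|^2/8)\exp(-\sum_{k<j}s_k^2/8)$ is a positive supermartingale with initial mean $9/8$. Put $S:=\sum_js_j^2$. With probability at least $7/8$ we then have $\max_j|X_j|^2\le72\e^{S/8}$.

Take an outcome for which both this and \eqref{path} hold, and choose $A:=2C_0(1+\max_j|X_j|)$. Then $\log_2A\le C+S/8$. On the other hand, $s_j^2\le2\e^{-b_j}\le4/(b_j+2)\le4h_A(b_j)$, so the left side of \eqref{path} is at least $S/8$. Therefore $n\ge\log_2\log\Omega-C$.

\medskip\noindent{\em Step 2. A sequential search.} We construct an estimator $\check\omega$ with
\begin{equation}\label{four}
\sup_{|\omega|\le\Omega}\E_\omega|\check\omega-\omega|^4\le C .
\end{equation}
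Start with $\check\omega=0$ and $k=k_0:=\lceil\log_2\log\Omega\rceil$, and perform $33$ rounds. Each round begins with a lag of length $1$. If the value observed after it is $x$, put
\[
u:=\max\{0,-2\log|x|\},\qquad W_r:=\exp(2^r+r+u+10),
\]
and let $k^*$ be the least positive integer with $2^{k^*}\ge k^*+u+10$. Then $2^{k^*}\le4(u+10)$, and $W_r\le\exp(2^{r+1})$ for $r\ge k^*$.

If $k\le k^*+1$, the round ends. Otherwise, for $r=k,k-1,\dots,k^*+1$, make a {\em step of index $r$}: use the lag $d_j=1/W_r$ and replace $\check\omega$ by
\[
\check\omega+W_r\arg\big(\e^{-i\check\omega d_j}X_{j+1}/X_j\big),\qquad\arg\in(-\pi,\pi].
\]
Then replace $k$ by $k^*+1$. The number of lags in a round exceeds the decrease of $k$ by at most $2$. The search therefore uses at most $k_0+66$ lags.

Call a step of index $r$ good if $|\eta_j|^2\le10\cdot2^r$. We claim that, as long as all steps are good, $|\check\omega-\omega|$ is at most $\exp(2^k)$ between rounds and at most $W_r$ before a step of index $r$. In a good step,
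\[
s_j|\eta_j|\le(20\cdot2^r/W_r)^{1/2}\le0.04\,\e^{-u/2}\exp(-2^{r-1}).
\]
The steps of a round start from modulus $|x|\ge\e^{-u/2}$, and the product of their factors $q_j$ exceeds $0.99$. Summing the perturbations shows that $q_j|X_j|\ge0.9\,\e^{-u/2}$ throughout. The argument in the update therefore differs from $(\omega-\check\omega)/W_r\in[-1,1]$ by at most $0.1\exp(-2^{r-1})$. The new error is at most $0.1\exp(-2^{r-1})W_r\le W_{r-1}$. At the end of the round it is at most $W_{k^*}\le\exp(2^{k^*+1})$, which proves the claim.

If all steps are good, the final error is thus at most $\exp(8u_{\min}+80)$, where $u_{\min}$ is the least of the $33$ values of $u$. After a lag of length $1$, the conditional density of the observation is bounded by an absolute constant. Hence $\PP(u_{\min}>t)\le C\e^{-33t}$ and $\E\,\e^{32u_{\min}}\le C$.

It remains to consider bad steps. The indices of the steps never increase, and each occurs at most $33$ times. The probability that the first bad step has index $r$ is therefore at most $33\exp(-10\cdot2^r)$. A step of index $r'$ moves $\check\omega$ by at most $\pi\exp(2^{r'+1})$, so on this event the final error is at most $C\exp(2^{r+1})$. Since $\sum_r\exp(8\cdot2^r-10\cdot2^r)<\infty$, we obtain \eqref{four}.

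\medskip\noindent{\em Step 3. Refinement.} Choose the next lag so long that the conditional law of the next observation is within $\eps^4$ of the stationary law in total variation. This choice depends only on the current modulus. Starting from that observation, use the design and estimator of Theorem \ref{thm1} for $\kappa=2$, accuracy $\eps$ and band $[-2/\eps,2/\eps]$. Apply them to the values $\e^{-i\check\omega t_j}X_j$, whose frequency is $\omega-\check\omega$. Project the result onto this band and add it to $\check\omega$.

If $|\check\omega-\omega|\le2/\eps$, the conditional mean squared error is at most $\eps+(4/\eps)^2\eps^4$. Otherwise the squared error is at most $4|\check\omega-\omega|^2\le\eps^2|\check\omega-\omega|^4$. By \eqref{four}, the total risk is at most $\eps+C\eps^2$, and at most $k_0+67+N_2(\eps,2/\eps)$ points have been used. Finally, replace $\eps$ by $\eps/(1+C\eps)$, which increases $1/\eps$ by $C$, and apply Theorem \ref{thm1}. \proofend

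\end{appendix}

\end{document}
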